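\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\newcommand{\cN}{\mathcal{N}}

\title{On the Exact Limits of Function Composition\\ in Multi-Layer Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which functions can a multi-layer Transformer compose? We answer this question, with no complexity assumption, for decoder-only Transformers and functions on a fixed finite domain, when the prompt lists the $n$ functions in no particular order. For permutations from a group $G$, we prove that $L$ layers compute the composition modulo the subgroup $G_L$ generated by $L$-fold commutators, and nothing more. On uniformly random prompts the best accuracy is $1/|G_L|$, up to an exponentially small term, until the width $w$ and the length $T$ of the chain of thought reach $Tw^L=\Omega(n)$; this threshold is tight up to logarithmic factors. Thus the number of layers that a small Transformer needs is exactly the nilpotency class of $G$, and no fixed number of layers beats guessing on a domain of three elements. For arbitrary functions we prove a dichotomy: constant depth suffices if and only if every group in the monoid that they generate is nilpotent. We also show that, below the same threshold, reachability in a uniformly random permutation cannot be decided noticeably better than by a coin toss.
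\end{abstract}

\section{Introduction}

A language model can have every relevant fact in its prompt and still give a wrong answer. Peng, Narayanan and Papadimitriou \cite{PNP} proposed that one cause of such hallucinations lies in the architecture: Transformers are bad at {\em composing functions}. They proved this for one attention layer, and bounded from below the chain of thought (CoT) that one layer needs for a long cascade of compositions. They noted two restrictions of these theorems: there is a single layer, and the domain must be large compared with the dimension. They suspected that deep models suffer as well, and their examples showed failures on tiny domains. For many layers they gave conditional evidence, based on $\mathbf{L}\ne\mathbf{NL}$. They closed by asking whether attention that is not commutative, or not associative, could escape their arguments.

Here we remove both restrictions, and determine exactly which compositions over a fixed domain are possible. Consider a ball hidden under one of three cups, and a pile of dated notes:
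\begin{quote}
{\tt On day 212 the left and middle cups were swapped. On day 7 the cups were rotated to the right. On day 95 nothing was moved. ... The ball started under the left cup. Where is it now?}
\end{quote}
If the notes are sorted by date, two narrow layers find the ball. But facts gathered from several documents seldom come in the order in which they are needed, and experiments show that permuting the premises of a problem can greatly reduce the accuracy of language models \cite{CCWZ}. We prove that, if the moves are random and the $n$ notes are shuffled, then a Transformer of any fixed depth and of width $n^{o(1)}$ finds the ball with probability at most $1/3+o(1)$, unless it first generates $n^{1-o(1)}$ tokens.

This is one case of an exact law. Suppose that the moves come from a finite group $G$, with lower central series $G=G_0\supseteq G_1\supseteq\cdots$. One layer can count the moves of each kind, which gives their composition modulo the commutator subgroup $G_1$. {\em Each further layer advances exactly one step along the series.} With $L$ layers of polylogarithmic width the composition can be found modulo $G_L$, in every order and with no CoT (Theorem~\ref{thm:group}). Nothing else about it can be learned, even on average, until the width $w$ and the CoT length $T$ satisfy $Tw^L=\Omega(n)$ (Theorem~\ref{thm:main}). A polylogarithmic factor beyond that point, the problem can be solved outright (Theorem~\ref{thm:cot}). For example, tracking the symmetries of a square takes two layers, and tracking those of an octagon takes three, while no fixed number is enough for a triangle.

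The law extends to a classification of all sets of functions on a finite domain, that is, of all finite automata. Constant depth suffices precisely when the monoid generated by the functions contains only nilpotent groups (Theorem~\ref{thm:dichotomy}). We also treat Derivability, one of the problems shown to be conditionally hard in \cite{PNP}, and prove that it is unconditionally hard on uniformly random permutations (Theorem~\ref{thm:reach}). Our lower bounds allow the softmax sum to be replaced by any rule that accumulates its result in $w$ bits, so giving up commutativity or associativity does not help. On the other hand, one layer that may attend to its own earlier outputs solves all of our composition problems (Remark~\ref{rem:feedback}).

The closest earlier result is that of Chen, Peng and Wu \cite{CPW}, who proved the first unconditional lower bound for multi-layer decoder-only Transformers. For each $L$ they designed a composition task, over domains of polynomial size, on which $L$ layers need width $n^{2^{-4L}}$ in the worst case. Their task is solved by $L$ steps of CoT. We take from them the idea of exploiting the causal mask by cutting the prompt into blocks of rapidly decreasing length, which also resembles the chronogram method for data structures \cite{FS}. The CoT lower bounds of \cite{BKS,AHRH} concern hard attention, and the depth lower bounds for graph problems in \cite{SHT} rest on a conjecture about parallel computation. For functions listed in their natural order the known boundary is {\em solvability}, and it is conditional. Solvable automata can be simulated in constant depth \cite{Liu}, and the others cannot unless $\mathbf{TC}^0=\mathbf{NC}^1$ \cite{Bar,BT,MS}. For state-space models, \cite{Heo} relates depth to derived length.

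There are also precedents outside machine learning. Amarilli, Labb\'e and Paperman \cite{ALP} introduced the out-of-order evaluation of monoid products, and classified its streaming space complexity. Raymond, Tesson and Th\'erien \cite{RTT} proved that a group has bounded $k$-party number-on-the-forehead communication complexity if it is nilpotent of class less than $k$, and linear complexity otherwise. Gowers and Viola \cite{GV} studied the mixing of interleaved group products. A bound on total communication does not suffice for us, since a single layer already passes more bits between the tokens than it takes to write down all the moves. Our proof applies the Cauchy--Schwarz argument of Babai, Nisan and Szegedy \cite{BNS} once per layer, and pays for the communication of each block with the hardness of the longer block before it.

\section{Preliminary definitions}

\paragraph{Transformer.} We use the model of \cite{PNP}, and add the causal mask and the residual connection found in language models. The token at position $t$ has an input embedding $x^0_t$, which is a function of the token and of $t$. In layer $\ell$, each of $H$ heads has matrices $Q,K,V$ with $d$ rows and computes
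\begin{equation}\label{eq:att}
\frac{\sum_{s\le t}\exp\langle Qx^{\ell-1}_t,Kx^{\ell-1}_s\rangle\, Vx^{\ell-1}_s}{\sum_{s\le t}\exp\langle Qx^{\ell-1}_t,Kx^{\ell-1}_s\rangle}.
\end{equation}
An arbitrary function $\Phi_\ell$ maps $x_t^{\ell-1}$ and the $H$ results to $x^\ell_t$. Numbers are kept in floating point with $p$ bits, divided evenly between mantissa and exponent, and the sums are accumulated from $s=1$ to $s=t$. The {\em width} is $w=H(d+1)p$. All parameters may depend on the length of the prompt.

\paragraph{Scan layers.} Our constructions use Transformers as just defined, but our lower bounds hold for a larger class. In a {\em scan layer of width $w$}, position $t$ has a register $r\in\{0,1\}^w$, initially zero. It performs
\[
r\leftarrow\Psi_\ell(r,x_s^{\ell-1},x_t^{\ell-1})\qquad\text{for } s=1,\dots,t,
\]
and sets $x^\ell_t=\Phi_\ell(x_t^{\ell-1},r)$. The functions $\Psi_\ell,\Phi_\ell$ are arbitrary, and the embeddings may have any size. A Transformer layer is a scan layer whose register holds the partial sums in \eqref{eq:att}. A recurrent layer with $w$ bits of state is another example. A {\em model} is a stack of $L\geq 1$ scan layers.

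\paragraph{Chain of thought.} In one {\em step} the model appends a new token, which is a function of the last token's final embedding and of a random seed. After $T\geq1$ steps, the last token generated is the answer; so $T=1$ means no CoT. We write $Z$ for the whole generated text. In the lower bounds the vocabulary is unrestricted, so the generated tokens may be entire embeddings.

\paragraph{Shuffled composition.} Let $M$ be a finite monoid, such as a set of functions on a finite domain that contains the identity and is closed under composition. We write $gh$ for ``first $g$, then $h$.'' A prompt consists of a start token, then $n$ {\em facts} $(i,g_i)$ with $g_i\in M$, one token for each $i\in[n]$ in some order, and then a fixed query token. The correct answer is $P=g_1g_2\cdots g_n$. In a {\em random prompt} the $g_i$ and the order are uniform and independent. A {\em subgroup} of $M$ is a subset that is a group under the product of $M$; its identity need not be that of $M$.

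\paragraph{Groups and Fourier analysis.} For a finite group $G$ put $G_0=G$ and $G_j=[G_{j-1},G]$. These subgroups are normal, and $G_j/G_{j+1}$ is central in $G/G_{j+1}$. The group is {\em nilpotent} if $G_c=\{1\}$ for some $c$, and the least such $c$ is its {\em class}. For the symmetric group $S_k$ with $k\ge3$, every $G_j$ with $j\ge1$ is the alternating group.

Fix one unitary irreducible representation $\rho$ from each equivalence class, and let $d_\rho$ be its dimension. The functions $g\mapsto\sqrt{d_\rho}\,\rho(g)_{\alpha\beta}$ are an orthonormal basis for the uniform measure on $G$. Products of such functions, one for each coordinate, are an orthonormal basis on a power of $G$; we call them {\em basis functions}. For a normal subgroup $N$, the {\em $N$-weight} of a basis function is the number of coordinates whose representation is nontrivial on $N$. We use two standard identities:
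\begin{equation}\label{eq:schur}
\E_{y\in G}\rho(y)X\rho(y)^*=\frac{\tr X}{d_\rho}\,I,
\qquad
\E_{\nu\in N}\rho(\nu)=\begin{cases}I&\text{if $\rho$ is trivial on $N$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
The first is Schur's lemma. The second holds because the vectors fixed by $N$ form a $G$-invariant subspace. Logarithms are to base two.

\section{The Impossibility of Shuffled Composition}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be a finite group. Run a model with $L$ layers and width $w\ge\max(1,\log|G|)$ for $T$ steps on a random prompt of $n$ facts over $G$, and suppose that
\[
T\,w^L\le n/C^{L^2}.
\]
Put $R=n/(C^{L^2}w^{L-1})$, and let $\nu$ be an independent uniform element of $G_L$. Then $(P,Z)$ and $(P\nu,Z)$ are within total variation distance $2^{-R}$. In particular, the answer is correct with probability at most $1/|G_L|+2^{-R}$.
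\end{theorem}

The proof looks at the prompt as $L+1$ consecutive blocks, the later ones much shorter than the earlier ones. In the product $g_1\cdots g_n$, the facts of a late block are separated by long stretches of facts from earlier blocks. We remove the blocks one at a time, starting with the last. Each removal disposes of one layer and one commutator.

We begin with the only property of the architecture that we need. It is a multi-layer version of the splitting of the softmax sum in \cite{PNP}. Suppose that a sequence consists of Alice's tokens, then Bob's tokens, and then $r$ further tokens, with all three lengths fixed. Each further token is either fixed in advance or generated by the model with a fixed seed. Let $\ell\le L$, with $\ell=L$ if any token is generated. The {\em record} lists two register values for each further token and each of the layers $1,\dots,\ell$: the value at the end of Alice's tokens, and the value at the end of Bob's. It has $2r\ell w$ bits.

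\begin{lemma}\label{lem:record}
The record determines the embeddings of the further tokens in layers $0,\dots,\ell$. For every string $\tau$, the indicator that the record equals $\tau$ is the product of two $\{0,1\}$-valued functions. The first depends only on Alice's tokens, and the second only on the embeddings of Bob's tokens in layers $0,\dots,\ell-1$.
\end{lemma}

\begin{proof}
From any $\tau$ we compute {\em purported} embeddings of the further tokens, token by token and layer by layer. We start each scan from the second value listed in $\tau$, complete it on the purported embeddings already computed, and apply $\Phi$.

For each further token and each layer, Alice runs the scan over her tokens, using the purported embedding of the scanning token. She checks that it ends in the first listed value. By causality, her embeddings depend only on her tokens. Bob checks in the same way that the scan over his tokens leads from the first listed value to the second. He needs his embeddings only up to layer $\ell-1$.

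If $\tau$ is the record, then the purported embeddings are the true ones and all checks succeed. Conversely, suppose that all checks succeed. Induction on the token, and for each token on the layer, shows that each listed value and each purported embedding is the true one.
\end{proof}

The next lemma is where the commutators come from. For $x,y\in G^b$ write $y*x=y_1x_1y_2x_2\cdots y_bx_b$. An {\em $N$-noisy copy} of $x$ is the vector $x'$ with $x'_t=x_t\nu_t$, where the $\nu_t$ are independent, and each is $1$ with probability $1/2$ and uniform in $N$ otherwise.

\begin{lemma}\label{lem:mix}
Let $N$ be normal in $G$, let $\varphi$ be a basis function on $G$ with representation $\rho$, and let $x'$ be an $N$-noisy copy of $x\in G^b$. Then
\[
\E_{x'}\Big|\E_{y\in G^b}\varphi(y*x)\,\overline{\varphi(y*x')}\Big|^2
\]
is at most $1$. If $\rho$ is nontrivial on $[N,G]$, it is at most $(3/4)^{b-1}$.
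\end{lemma}

\begin{proof}
Let $\varphi=\sqrt{d_\rho}\,\rho_{\alpha\beta}$, let $\chi=\tr\rho$, and let $e_\beta$ be the $\beta$-th unit vector. Then $\varphi(g)\overline{\varphi(g')}$ is the $(\alpha,\alpha)$ entry of $d_\rho\,\rho(g)e_\beta e_\beta^*\rho(g')^*$. Substitute $g=y*x$ and $g'=y*x'$, and average over $y_b,y_{b-1},\dots,y_1$ in this order, using \eqref{eq:schur}. The first average turns the innermost matrix $d_\rho\,\rho(x_b)e_\beta e_\beta^*\rho(x'_b)^*$ into $\mu I$ with $|\mu|\le1$. For $t<b$, the average over $y_t$ multiplies this scalar by $\tr(\rho(x_t)\rho(x'_t)^*)/d_\rho=\overline{\chi(\nu_t)}/d_\rho$. Hence
\[
\Big|\E_y\varphi(y*x)\overline{\varphi(y*x')}\Big|\le\prod_{t<b}\frac{|\chi(\nu_t)|}{d_\rho}\le1 .
\]
By Clifford's theorem \cite[Theorem 6.2]{Isa}, the restriction of $\rho$ to $N$ consists of some number $q$ of inequivalent irreducible representations, all of the same dimension $d'$ and the same multiplicity $e$. So $d_\rho=eqd'$, and $\E_{\nu\in N}|\chi(\nu)|^2=e^2q=d_\rho^2/(qd'^2)$. If $q=d'=1$, then $N$ acts by scalars and $\rho$ is trivial on $[N,G]$. Otherwise $\E|\chi(\nu_t)|^2/d_\rho^2\le\frac12+\frac14$, and the bound follows by independence.
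\end{proof}

We now describe the structure that we shall find inside a random prompt. Let $A\ge1$ and an integer $b_L\ge60$ be given, assume $w\geq\max(1,\log|G|)$, and set
\[
b_1=\dots=b_{L-1}=b=\lceil30\cdot6^L LAw\rceil .
\]
Define words over the {\em labels} $0,\dots,L$ by $W_0=0$ and $W_j=(j\,W_{j-1})^{b_j}$. The word $W_L$ has the shape of a tree. Let $\cN_j$ be the set of copies of $W_j$ that arise in its definition; for $j\geq1$, each has $b_j$ children in $\cN_{j-1}$. Label $j\geq1$ occurs $n_j=|\cN_{j-1}|=b_j\cdots b_L$ times in $W_L$, once in front of each member of $\cN_{j-1}$. Label $0$ occurs $n_0=n_1$ times.

Place independent uniform elements of $G$ on the letters of $W_L$. Let $Y_j\in G^{n_j}$ list the elements with label $j$. Let $X_j\in G^{\cN_j}$ list the products of the elements along the copies of $W_j$. Then $X_j$ is uniformly distributed, and $X_L$ is the product of all the elements. Moreover $X_0=Y_0$ and $X_j=Y_j*X_{j-1}$, where $*$ is applied separately to the children of each member of $\cN_j$.

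A {\em nested prompt} consists of blocks $B_0,B_1,\dots,B_L$ of fixed lengths, followed by a fixed query token, such that $B_j$ is a function of $Y_j$, and $|B_j|\le An_j$ for $j\ge1$. For $1\le j\le L$, let $E_j$ denote the embeddings of the tokens of $B_j$ in layers $0,\dots,j-1$. This is a function of $Y_0,\dots,Y_j$. A {\em $j$-test} is a function
\[
h=a(Y_0,\dots,Y_{j-1})\cdot c(E_j)
\]
with $a$ and $c$ taking values in $\{0,1\}$. A product of two $j$-tests is a $j$-test. Finally, for $0\le j\le L$, call a basis function on $G^{\cN_j}$ {\em heavy} if its $G_j$-weight is at least $|\cN_j|/6^{L-j}$, and {\em light} otherwise.

\begin{lemma}\label{lem:induction}
Let $1\le j\le L$ and $D_j=n_j/6^{L-j}$. On a nested prompt, every heavy basis function $\varphi$ on $G^{\cN_j}$ and every $j$-test $h$ satisfy
\[
\big|\E[\varphi(X_j)\,h]\big|\le2^{-D_j/30}.
\]
\end{lemma}

\begin{proof}
Note that $D_1\ge\dots\ge D_L=b_L\ge60$. We use induction on $j$. Let $U=(Y_0,\dots,Y_{j-1})$ and $h=a(U)c(E_j)$, and write $c_y(U)$ for the value of $c(E_j)$ when $Y_j=y$. By Cauchy--Schwarz,
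\begin{equation}\label{eq:cs}
\big|\E[\varphi(X_j)h]\big|^2
\le\E_U\Big|\E_y\varphi(y*X_{j-1})c_y(U)\Big|^2
=\E_{y,y'}\E_U\big[F_{y,y'}(X_{j-1})\,c_y(U)\,c_{y'}(U)\big],
\end{equation}
where $y,y'$ are independent and uniform, and $F_{y,y'}(x)=\varphi(y*x)\overline{\varphi(y'*x)}$. Expand $F_{y,y'}=\sum_\psi\widehat F_{y,y'}(\psi)\psi$ in the basis functions on $G^{\cN_{j-1}}$. Write $\wt\psi$ for the $G_{j-1}$-weight, so that $\psi$ is light exactly when $\wt\psi<D_j/6$. We bound separately the contributions of the light and the heavy $\psi$ to \eqref{eq:cs}.

\medskip\noindent{\em The light part.} Let $x$ be uniform and let $x'$ be a $G_{j-1}$-noisy copy of it. By \eqref{eq:schur}, $\E_{x'}\psi(x')=2^{-\wt\psi}\psi(x)$. Therefore
\begin{align*}
\E_{y,y'}\sum_\psi2^{-\wt\psi}|\widehat F_{y,y'}(\psi)|^2
&=\E_{y,y'}\E_{x,x'}F_{y,y'}(x)\overline{F_{y,y'}(x')}\\
&=\E_{x,x'}\Big|\E_y\varphi(y*x)\overline{\varphi(y*x')}\Big|^2\\
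&\le(3/4)^{(b_j-1)D_j/b_j}\ \le\ 2^{-D_j/3}.
\end{align*}
The second step uses the independence of $y$ and $y'$. For the third, the expectation factors over the members of $\cN_j$, and we apply Lemma~\ref{lem:mix} to each factor. Since $\varphi$ is heavy, at least $D_j/b_j$ factors have a representation that is nontrivial on $G_j=[G_{j-1},G]$. The last step uses $b_j\ge6$.

It follows that the light part of $F_{y,y'}$ has expected squared norm at most $2^{D_j/6}2^{-D_j/3}=2^{-D_j/6}$. Since $X_{j-1}$ is uniform and $0\le c_yc_{y'}\le1$, it contributes at most $2^{-D_j/12}$ to \eqref{eq:cs} in absolute value.

\medskip\noindent{\em The heavy part.} Fix $y$ and $y'$. If $j=1$, then $E_1$ consists of input embeddings, so $c_y$ and $c_{y'}$ do not depend on $U$. Every heavy $\psi$ has positive weight and hence mean zero, so the contribution is zero.

Let $j\ge2$. Once $y$ is fixed, so are the tokens of $B_j$. Apply Lemma~\ref{lem:record} with $\ell=j-1$, giving $B_0\cdots B_{j-2}$ to Alice and $B_{j-1}$ to Bob. It shows that $c_y$ is a function of the record, and that the indicator of each value of the record is a $(j-1)$-test. Thus $c_y$ is a sum of at most $2^{2LAwn_j}$ such tests, and $c_yc_{y'}$ is a sum of at most $2^{4LAwn_j}$ of them.

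There are $|G|^{n_j}$ basis functions $\psi$, and $|F_{y,y'}|\le|G|^{n_j/2}$ because $d_\rho\le\sqrt{|G|}$. So $\sum_\psi|\widehat F_{y,y'}(\psi)|\le|G|^{n_j}\le2^{wn_j}$. By the induction hypothesis, the heavy part contributes at most $2^{5LAwn_j-D_{j-1}/30}$. The choice of $b$ gives
\[
D_{j-1}=\frac{b\,n_j}{6^{L-j+1}}\ge180\,LAwn_j ,
\]
so this contribution is at most $2^{-n_j}\le2^{-D_j/12}$.

\medskip
Altogether \eqref{eq:cs} is at most $2\cdot2^{-D_j/12}\le2^{-D_j/15}$, because $D_j\ge60$.
\end{proof}

\begin{lemma}\label{lem:nested}
Run the model for $T$ steps on a nested prompt with $b_L\ge180\,LTw$. If $\nu$ is an independent uniform element of $G_L$, then $(X_L,Z)$ and $(X_L\nu,Z)$ are within total variation distance $2^{-b_L/60}$.
\end{lemma}

\begin{proof}
We may fix the seed. Apply Lemma~\ref{lem:record} with $\ell=L$, giving $B_0\cdots B_{L-1}$ to Alice and $B_L$ to Bob. The further tokens are the query and the first $T-1$ generated tokens. The record determines $Z$ and has at most $2^{2LTw}$ values. The indicator $h_\tau$ of each value $\tau$ is an $L$-test.

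Let $u_\tau(g)=|G|\cdot\Pr[X_L=g,\ h_\tau=1]$. Its coefficient at a basis function $\varphi$ has absolute value $|\E[\varphi(X_L)h_\tau]|$. Replacing $X_L$ by $X_L\nu$ replaces $u_\tau$ by its average $\tilde u_\tau$ over the cosets of $G_L$. By \eqref{eq:schur} this deletes exactly the heavy components. So Lemma~\ref{lem:induction} gives
\[
\E_g|u_\tau(g)-\tilde u_\tau(g)|\le\|u_\tau-\tilde u_\tau\|_2\le\sqrt{|G|}\;2^{-b_L/30}.
\]
Summing over $\tau$, the distance is at most $2^{3LTw-b_L/30}\le2^{-b_L/60}$.
\end{proof}

It remains to see that a shuffle produces this structure by itself.

\begin{lemma}\label{lem:labels}
Let $m\le n$ be a positive integer. Take $A=8(L+1)n/m$ and $b_L=\lfloor m/(12(L+1)b^{L-1})\rfloor$, and suppose that $b_L\ge60$. There is a distribution on labels for which each of the following fails with probability at most $(L+1)e^{-b_L/4}$:
\begin{itemize}
\item[(a)] a sequence of $m$ independent labels contains $W_L$ as a subsequence;
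\item[(b)] among at most $n$ independent labels, every label $j\ge1$ occurs at most $An_j$ times.
\end{itemize}
\end{lemma}

\begin{proof}
Give label $j\ge1$ probability $q_j=4(L+1)n_j/m$, and give the rest to label $0$. Since $\sum_{j\geq0}n_j\le3n_1\le m/(4(L+1))$, we have $q_0\ge4(L+1)n_0/m$. Also $n_j\ge b_L$ for all $j$.

For (a), match the letters of $W_L$ greedily in an infinite sequence of labels. The total time spent waiting for letters $j$ is a sum of $n_j$ independent geometric variables. It exceeds $m/(L+1)$ with probability $\Pr[\mathrm{Bin}(\lfloor m/(L+1)\rfloor,q_j)<n_j]$. This binomial variable has mean at least $2n_j$, so the Chernoff bound gives $e^{-n_j/4}$. Now sum over $j$.

For (b), the number of occurrences of $j$ has mean at most $An_j/2$. It exceeds $An_j$ with probability at most $e^{-An_j/6}\le e^{-b_L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
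Use Lemma~\ref{lem:labels} with $m=n$. Then $A=8(L+1)$ and $b\le2^{O(L)}w$. The hypothesis says that $R\ge Tw\ge1$. So, for a large enough $C$, we have $b_L\ge180\,LR\ge180\,LTw$.

Generate the order of the facts as follows. Give each $i\in[n]$ an independent label, list the facts by increasing label, and break ties uniformly at random. By symmetry this order is uniform. Condition on the labels and the order, and suppose that (a) and (b) hold for the labels of $1,\dots,n$. Choose indices $i_1<i_2<\cdots$ whose labels spell $W_L$, and condition also on all other $g_i$.

In the product $g_1\cdots g_n$, absorb each run of fixed elements into the next chosen element, and absorb the final run into the last chosen element. This changes each chosen element by a fixed bijection of $G$. The resulting elements are independent and uniform, and their product is $P$. Place them on the letters of $W_L$, so that $X_L=P$. Let $B_j$ consist of all facts with label $j$, with the start token added to $B_0$. This is a nested prompt, and Lemma~\ref{lem:nested} applies.

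Averaging over the conditioning, the distance between $(P,Z)$ and $(P\nu,Z)$ is at most
\[
2^{-b_L/60}+2(L+1)e^{-b_L/4}\le2^{-R}.
\]
Finally, an answer determined by $Z$ equals $P\nu$ with probability at most $1/|G_L|$.
\end{proof}

\begin{remark}
Let $G=S_k$ with $k\ge3$, and let the query ask only for the image of one point under $P$. The alternating group is transitive, so the accuracy is at most $1/k+2^{-R}$. This is the claim about the cups. Nor can the model recognize the prompts on which it is right. If it may abstain, and answers with probability $\eta$, then its accuracy when it answers is at most $1/k+2^{-R}/\eta$.
\end{remark}

\begin{remark}
The proof conditions on the order, so it holds even if the parameters of the model are chosen after the order is known. The natural order is exceptional. Write the elements of $S_3$ as maps $z\mapsto s_iz+a_i$ modulo $3$, with $s_i=\pm1$, and put $\sigma_i=s_1\cdots s_i$. The composition is $z\mapsto\sigma_n(z+\sum_i\sigma_ia_i)$. On sorted facts, one layer computes the $\sigma_i$ by counting, and a second computes the sum.
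\end{remark}

\subsection*{Derivability}

In the Derivability problem of \cite{PNP}, the prompt lists legal one-step derivations, and the query asks whether a final item can be derived from an initial one. We consider the case in which the derivations form a uniformly random permutation $f$ of $[n]$. The facts are $(v,f(v))$, listed for $v=1,\dots,n$, and the query is whether $2$ can be derived from $1$. The answer is yes with probability exactly $1/2$.

\begin{theorem}\label{thm:reach}
For every $L$ and $0<\varepsilon<1$ there is a $c>0$ such that a model with $L$ layers, width $w$ and $T$ steps, where $Tw^L\le cn$, answers this query correctly with probability at most $1/2+\varepsilon$.
\end{theorem}

\begin{proof}
Choose $k\ge3$ with $1/(k(k-1))\le\varepsilon/3$. By enlarging $w$ by a constant factor, we may assume $w\ge\log k!$. Use Lemma~\ref{lem:labels} with $m=\lfloor\varepsilon n/(6k^2)\rfloor$. For small $c$ the number $n$ is large, $A$ is bounded in terms of $L$ and $\varepsilon$, and $b_L=\Theta(n/w^{L-1})=\Omega(Tw/c)$. So we may assume that $b_L\ge180\,LTw$, and that $b_L$ exceeds any given constant.

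For $a\in[k]$, the {\em lane} of $a$ is the sequence $f(a),f^2(a),\dots$, stopped just before its first point in $[k]$. Call that point $\sigma(a)$. Then $\sigma\in S_k$, and $2$ can be derived from $1$ if and only if they lie on the same cycle of $\sigma$. Each of the first $m$ steps of a lane hits $[k]$ with conditional probability at most $2k/n$. So all $k$ lanes have at least $m$ points, except with probability $\varepsilon/3$.

Generate $f$ as follows. Take a uniform permutation of $n$ points, $k$ of which are named $1,\dots,k$. Give the other points independent labels, and name them $k+1,\dots,n$ in order of increasing label, with a fixed rule for ties. The resulting $f$ is uniform even given the labels. Given the permutation before naming, the labels along each lane are independent. Hence, except with probability $\varepsilon/3+(k+1)(L+1)e^{-b_L/4}$, property (b) holds and every lane contains $W_L$ as a subsequence. Condition on the labels and on this event. Let $B_j$ consist of the facts $(v,f(v))$ in which $v$ has label $j$, with the start token and the first $k$ facts added to $B_0$.

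Let $r$ be the length of $W_L$. Match $W_L$ greedily in each lane, and cut the lane after each matched point. This gives $k$ {\em segments} at each stage $t=1,\dots,r$. At stage $r+1$, the segments are the remainders of the lanes, each followed by its return point. Number the segments of stage $1$ by their lanes, those of stage $r+1$ by their return points, and those of any other stage in the order of their last points. Let $g_t\in S_k$ say which segment of stage $t+1$ follows each segment of stage $t$. Then $\sigma=g_1\cdots g_r$.

A segment of stage $t\leq r$ carries the $t$-th letter of $W_L$ at its last point and nowhere else. So, if we reconnect the segments using any other $g_1,\dots,g_r$, we get a permutation in which greedy matching finds the same segments at the same stages. Condition on the numbered segments and on the cycles of $f$ that avoid $[k]$. It follows that $g_1,\dots,g_r$ are independent and uniform. The element $g_t$ affects only the facts of the last points of stage $t$, and these lie in the block given by the $t$-th letter of $W_L$. We have a nested prompt over $S_k$ with $X_L=\sigma$.

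By Lemma~\ref{lem:nested}, at a cost of $2^{-b_L/60}$ we may assume that $\sigma$ is uniform given its sign and $Z$. Now add up the signs of the permutations in which $1$ and $2$ share a cycle. Those in which this cycle misses two or more points cancel out, and the rest give $\pm((k-1)!-(k-2)(k-2)!)=\pm(k-2)!$. So, given the sign, $1$ and $2$ share a cycle with probability $\frac12\pm\frac1{k(k-1)}$. The accuracy is therefore at most
\[
\tfrac12+\tfrac{2\varepsilon}3+(k+1)(L+1)e^{-b_L/4}+2^{-b_L/60}\le\tfrac12+\varepsilon .\qedhere
\]
\end{proof}

Read each fact as an implication $z_v\rightarrow z_{f(v)}$, and the query as the clauses $z_1$ and $\neg z_2$. This gives the same average-case bound for 2-SAT and Horn SAT. Reading the facts as equations gives it for Mod 2 SAT.

\section{Nilpotency and Constant Depth}

We now show that Theorem~\ref{thm:main} describes the only obstacle. In this section the group or monoid is fixed, and constants may depend on it. The combining functions in the first two constructions are computable in time polylogarithmic in $n$.

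\begin{theorem}\label{thm:group}
For every finite group $G$ and every $L\geq1$, a Transformer with $L$ layers and width $O(\log^2n)$ computes the coset $PG_L$ in one step, on all prompts.
\end{theorem}

By answering with a fixed element of that coset, it has accuracy exactly $1/|G_L|$ on random prompts. This matches Theorem~\ref{thm:main}. In particular, for a nilpotent group of class $c\geq 1$, polylogarithmic width suffices with $c$ layers and does not suffice with fewer.

We first record two standard uses of an attention head. Suppose that each fact holds an integer {\em address} and a vector of $d$ nonnegative integers, and that each token {\em requests} a nonnegative address. All these integers are polynomially bounded in $n$, and there are $O(n)$ tokens.

\begin{lemma}\label{lem:heads}
With precision $O(\log n)$, a head of dimension $O(d)$ can give each token the sum of the vectors of the facts, up to its own position, that hold the address it requests. Alternatively, it can give the vector of the fact with the smallest (or largest) index $i$ among these, or report that there is none.
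\end{lemma}

\begin{proof}
The preceding combining function, or the input embedding, writes the required coordinates. Let $\Lambda$ be a large integer multiple of $\lceil\log n\rceil$. For request $a$ and address $a'$ use the score $-\Lambda(a-a')^2$, which is the inner product of $(-\Lambda a^2,2\Lambda a,-\Lambda)$ and $(1,a',a'^2)$. Tokens that should not be counted take address $-1$. The start token has key zero, and its value is $1$ in an extra coordinate and zero elsewhere. Matching facts and the start token then have weight $1$, and all other weights are at most $e^{-\Lambda}$. Dividing the output by its extra coordinate and rounding gives the sum.

For the smallest index, use the score $-\Lambda((n+2)(a-a')^2+i)$, with $i=0$ for tokens that are not facts, and give the start token the score $-\Lambda(n+1)$. The desired fact, or the start token if there is none, beats all other scores by at least $\Lambda$. Rounding the output gives its value. For the largest index, replace the index $i$ of each fact by $n+1-i$.

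In both cases the scores are polynomially bounded integers, and all terms of the sums in \eqref{eq:att} are nonnegative. So $O(\log n)$ bits make the relative error smaller than any prescribed inverse polynomial.
\end{proof}

Fix a binary tree of depth $\lceil\log n\rceil$ with leaves $1,\dots,n$, in which every internal node $u$ has a left child $u'$ and a right child $u''$. Write $u\le v$ if $u$ lies in the subtree of $v$, and let $P_v$ be the product of the $g_i$ in that subtree. The {\em owner} of $v$ is the fact of this subtree that comes last in the prompt. If $u\le v$, then the owner of $v$ can see the owner of $u$. This is how the constructions get around the causal mask.

We describe them in {\em rounds}. In a round, a node may {\em post} a vector of $O(1)$ integers, computed from what it and its two children received in earlier rounds. Each node then {\em receives} the sum of the vectors posted in its subtree. In a {\em search round} it receives instead, for each depth, the leftmost and the rightmost vector posted at that depth of its subtree. The first round is special: only the leaves post, and leaf $i$ posts the indicator vector of $g_i$.

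One layer implements one round. Vectors are posted by the owners. For the heads assigned to depth $h$, the address of a fact is its ancestor at depth $h$, if any, and its vector is the sum of the postings of the nodes that it owns at depths at least $h$. Each fact requests its own leaf, its ancestors, and their children. The results are correct for the nodes that it owns and for their children. After the first round a fact knows which nodes it owns, namely those for which it has counted all the leaves. This takes $O(\log n)$ heads. A search round takes $O(1)$ heads for each pair of depths $h\le h'$: a fact takes part if it owns a posting node at depth $h'$, and its address is again its ancestor at depth $h$. The query token requests the root and posts nothing.

\begin{proof}[Proof of Theorem~\ref{thm:group}]
After round $\ell$, each node $v$ computes from what it has received an element $r(v)\equiv P_v\pmod{G_\ell}$, with $r(v)=P_v$ at the leaves. For $\ell=1$ the counts of the first round suffice, since $G/G_1$ is abelian.

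In round $\ell+1$, each internal node $u$ posts the indicator vector of its {\em defect}
\[
\delta(u)=r(u)^{-1}\,r(u')\,r(u'')\in G_\ell .
\]
The defects are central modulo $G_{\ell+1}$. So induction up the tree gives
\[
P_v\equiv r(v)\prod_{\text{internal }u\le v}\delta(u)\pmod{G_{\ell+1}},
\]
with the defects multiplied in any order. Node $v$ receives the number of defects of each kind in its subtree, and takes the right-hand side as its new $r(v)$.
\end{proof}

We turn to functions that need not be permutations.

\begin{theorem}\label{thm:dichotomy}
Let $M$ be a finite monoid.
\begin{itemize}
\item[(a)] If every subgroup of $M$ is nilpotent, then a Transformer with $O(1)$ layers and width $O(\log^3n)$ solves shuffled composition over $M$ in one step, on all prompts.
\item[(b)] Otherwise, for every fixed $L$, a model with $L$ layers that solves it needs $Tw^L=\Omega(n)$. This holds even if it has to succeed only with probability $0.9$, on random prompts over a non-nilpotent subgroup.
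\end{itemize}
\end{theorem}

Call $x$ a {\em factor} of $y$ if $y\in MxM$. A {\em $\mathcal J$-class} is a maximal set of elements that are factors of one another. We use the following form of the classical structure theory of Green and Rees.

\begin{lemma}[{see \cite[Appendix A]{RS}}]\label{lem:rees}
Let $J$ be a $\mathcal J$-class of a finite monoid $M$, with $xy\in J$ for some $x,y\in J$. Then $J$ can be identified with $I\times\Gamma\times I'$, for finite sets $I,I'$ and a subgroup $\Gamma$ of $M$, so that the following holds for all $a\in M$.
\begin{itemize}
\item If $a\cdot(\alpha,g,\beta)\in J$ for some $g,\beta$, then there are $\alpha'\in I$ and $h\in\Gamma$ such that $a\cdot(\alpha,g,\beta)=(\alpha',hg,\beta)$ for all $g,\beta$.
\item If $(\alpha,g,\beta)\cdot a\in J$ for some $\alpha,g$, then there are $\beta'\in I'$ and $h\in\Gamma$ such that $(\alpha,g,\beta)\cdot a=(\alpha,gh,\beta')$ for all $\alpha,g$.
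\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
For (b), apply Theorem~\ref{thm:main} to a non-nilpotent subgroup $G$, enlarging $w$ to $\lceil\log|G|\rceil$ if necessary. Under its hypothesis $R\ge w>2$, and $|G_L|\ge2$, so the accuracy is at most $3/4$.

For (a), order the $\mathcal J$-classes so that the factors of an element lie in its own class or in earlier ones. After the first round we run one phase for each class. We maintain a set of {\em settled} nodes, which is closed under descendants and consists at first of the leaves. Each node knows whether it is settled, and a settled node holds $r(v)=P_v$. After the phase for $J$, every node whose product lies in $J$ or in an earlier class will be settled.

In that phase, call $v$ a {\em target} if it is unsettled and $P_v\in J$. Every unsettled node below a target is a target, because its product is a factor of $P_v$. We shall compute values $r(v)$ that are correct at all targets. The other unsettled nodes follow the same instructions, with a default value whenever an instruction is undefined. They never lie below a target, so they cannot affect one.

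\medskip\noindent{\em The two ends.} In a search round, each unsettled node posts its name, which of its children are settled, and their products. Suppose first that no product of two elements of $J$ lies in $J$. Then no target has two unsettled children. The unsettled nodes below a target $v$ form a path, so $v$ receives all their postings and computes $r(v)=P_v$. We go on to the verification.

Otherwise we use the coordinates of Lemma~\ref{lem:rees}. Walk down from a target $v$, always to the leftmost unsettled child, until a node $u$ with two settled children is reached. Each node on this walk is the leftmost unsettled node of its depth below $v$, so $v$ has received its posting. Whenever the walk turns right, the left child is settled. Hence $v$ can compute the product $x$ of the elements from its own first leaf to the last leaf of $u$. Now $P_u$ is a factor of $x$, and $P_v\in xM$. So $x\in J$, and $P_v$ has the same first coordinate as $x$. The rightmost walk gives the third coordinate of $P_v$ in the same way. Let $r(v)$ have these outer coordinates and middle coordinate $1$.

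\medskip\noindent{\em The middle coordinate.} For $x,y\in J$, write $x\equiv_\ell y$ if their outer coordinates agree and their middle coordinates agree modulo $\Gamma_\ell$. So far $r(v)\equiv_0P_v$ at all targets. For $z\in\Gamma_\ell$ put $(\alpha,g,\beta)\circ z=(\alpha,gz,\beta)$. Since $z$ is central modulo $\Gamma_{\ell+1}$, Lemma~\ref{lem:rees} gives the following rule, and its mirror image for multiplication on the right:
\begin{equation}\label{eq:rule}
\text{if } y\equiv_{\ell+1}x\circ z\text{ and }ay\in J,\quad\text{then } ax\in J\text{ and }ay\equiv_{\ell+1}(ax)\circ z .
\end{equation}
Suppose that $r(v)\equiv_\ell P_v$ at all targets, and let $u$ be a target. In $P_u=P_{u'}P_{u''}$, replace the factors by $r(u')$ and $r(u'')$, one at a time. A settled child causes no change, and \eqref{eq:rule} applies to an unsettled one. So $r(u')r(u'')$ lies in $J$, and $r(u')r(u'')\equiv_\ell P_u\equiv_\ell r(u)$. There is thus a unique $\delta(u)\in\Gamma_\ell$ with $r(u')r(u'')=r(u)\circ\delta(u)$, and $u$ posts its indicator vector. We claim that every target $v$ satisfies
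\[
P_v\equiv_{\ell+1}r(v)\circ z_v,\qquad\text{where } z_v=\prod_{\text{unsettled }u\le v}\delta(u).
\]
Indeed, $z_u=1$ for settled $u$, and induction together with \eqref{eq:rule} gives
\[
P_{v'}P_{v''}\equiv_{\ell+1}(r(v')P_{v''})\circ z_{v'}\equiv_{\ell+1}(r(v')r(v''))\circ(z_{v''}z_{v'})=r(v)\circ(\delta(v)z_{v''}z_{v'}).
\]
The order of the defects does not matter modulo $\Gamma_{\ell+1}$. So in one round $v$ improves $r(v)$ from $\equiv_\ell$ to $\equiv_{\ell+1}$. As $\Gamma$ is nilpotent, $O(1)$ rounds give $r(v)=P_v$ at all targets.

\medskip\noindent{\em Verification.} Each internal node $u$ posts $1$ if $r(u)\ne r(u')r(u'')$, and $0$ otherwise. A node is now declared settled if it receives the sum $0$. The leaves are correct, so every such node has $r(v)=P_v$. The new set is closed under descendants, and it contains all targets and all previously settled nodes. This completes the phase.

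After the last phase the root is settled. We have used $O(1)$ rounds, each with $O(\log^2n)$ heads of constant dimension and precision $O(\log n)$.
\end{proof}

\subsection*{Chain of Thought}

How much CoT repairs the hard cases? The amount required by Theorem~\ref{thm:main} is enough, up to logarithmic factors.

\begin{theorem}\label{thm:cot}
For every finite monoid, every $L\ge1$ and every integer $b\ge2$, a Transformer with $L$ layers and width $O(b\log n)$ solves shuffled composition on all prompts in $\lceil n/b^L\rceil$ steps.
\end{theorem}

\begin{proof}
For $0\le\ell\le L$, cut $[n]$ into consecutive {\em $\ell$-intervals} of length $b^\ell$, the last one possibly shorter. As before, the owner of an interval is its last fact in the prompt. We maintain that after layer $\ell<L$, each fact knows whether it owns its $\ell$-interval, and if so knows the product of that interval. This is trivial for $\ell=0$.

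In layer $\ell$, the owner of an $(\ell-1)$-interval takes as its address the enclosing $\ell$-interval. Its vector has $b$ coordinates, one for each subinterval. It writes a positive code for its product in its own coordinate, and zero in the others. For $\ell<L$, each fact requests the sum for its $\ell$-interval, by Lemma~\ref{lem:heads}. It finds all subintervals present exactly when it is the owner, and then it multiplies their products.

In layer $L$, the token processed in step $t$ requests the $t$-th $L$-interval and obtains its product in the same way. This token encodes the product of the previous $t-1$ intervals, with the query token standing for the identity. The next token is the product of the two.
\end{proof}

Thus, for fixed $L$ and a fixed group with $G_L\ne\{1\}$, the least number of steps is $\lceil n/w^L\rceil$ up to a factor of $O(\log^Ln)$, at every width $w$ above a constant multiple of $\log n$.

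\begin{remark}\label{rem:feedback}
Suppose that a layer may take the keys and values of earlier positions from its own outputs, as in the feedback and recurrent Transformers of \cite{Fan,Onc}. Then one layer of width $O(\log^2n)$ solves shuffled composition over every finite monoid in one step. Each fact outputs $P_v$ for the nodes $v$ of the binary tree that it owns. To do so, it requests the siblings of the nodes on its path to the root, and multiplies upward until it meets a sibling whose owner has not yet appeared. The query token requests the root. By Theorem~\ref{thm:main}, no fixed number of scan layers of width $n^{o(1)}$ can simulate this one layer.
\end{remark}

\section{Discussion}

The weakness identified in \cite{PNP} is present at every fixed depth, on domains as small as three elements, and on typical prompts. It also has an exact measure. An attention layer can add up contributions that commute, and each further layer can correct the error of the previous one by one more commutator. When this process ends, a small Transformer can compose the functions in any order. When it does not, the part of the answer that is left over stays at chance, and a chain of thought does not help until it is nearly as long as the prompt.

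These results have limits. The lower bounds depend on the causal mask, which the one-layer theorem of \cite{PNP} does not need, and on finite precision. They take effect when $n$ exceeds $C^{L^2}w^L$, which is far beyond the context length of today's deep models. So they establish an obstacle in the architecture, but do not by themselves account for the errors seen on short prompts. The constructions use general combining functions, as in \cite{PNP}, and say nothing about what training will find.

Two quantitative questions remain. For a non-nilpotent group at width $\log^2n$ and with no CoT, our theorems place the required depth between $\Omega(\sqrt{\log n})$ and $O(\log n/\log\log n)$. Replacing $C^{L^2}$ by $L^{O(L)}$ would close this gap. And for monoids that are not groups, we know when constant depth suffices, but not the exact number of layers.

As for the design of a better attention layer, changing the algebra of the softmax sum is not enough, and neither is giving more computing power to the rule that updates it. Both changes leave us with a scan layer. What does help is to let a token read the conclusions that earlier tokens reached in the same layer, at the price of processing the prompt sequentially. It would be interesting to know how much of that power can be had while the prompt is still processed in parallel.

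\begin{thebibliography}{AHRH25}

\bibitem[AHRH25]{AHRH} A.~Amiri Bavandpour, X.~Huang, M.~Rofin, and M.~Hahn. Lower bounds for chain-of-thought reasoning in hard-attention transformers. In {\em ICML}, 2025.

\bibitem[ALP26]{ALP} A.~Amarilli, S.~Labb\'e, and C.~Paperman. Out-of-order membership in regular languages. In {\em ICALP}, 2026. arXiv:2602.13100.

\bibitem[Bar89]{Bar} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$. {\em J. Comput. Syst. Sci.}, 38(1):150--164, 1989.

\bibitem[BKS25]{BKS} P.~Barcel\'o, A.~Kozachinskiy, and T.~Steifer. Ehrenfeucht--Haussler rank and chain of thought. In {\em ICML}, 2025.

\bibitem[BNS92]{BNS} L.~Babai, N.~Nisan, and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. {\em J. Comput. Syst. Sci.}, 45(2):204--232, 1992.

\bibitem[BT88]{BT} D.~A.~M. Barrington and D.~Th\'erien. Finite monoids and the fine structure of NC$^1$. {\em J. ACM}, 35(4):941--952, 1988.

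\bibitem[CCWZ24]{CCWZ} X.~Chen, R.~A. Chi, X.~Wang, and D.~Zhou. Premise order matters in reasoning with large language models. In {\em ICML}, 2024.

\bibitem[CPW25]{CPW} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. In {\em FOCS}, 2025. arXiv:2412.02975.

\bibitem[FLG$^+$20]{Fan} A.~Fan, T.~Lavril, E.~Grave, A.~Joulin, and S.~Sukhbaatar. Addressing some limitations of transformers with feedback memory. arXiv:2002.09402, 2020.

\bibitem[FS89]{FS} M.~Fredman and M.~Saks. The cell probe complexity of dynamic data structures. In {\em STOC}, 1989.

\bibitem[GV19]{GV} W.~T. Gowers and E.~Viola. Interleaved group products. {\em SIAM J. Comput.}, 48(2):554--580, 2019.

\bibitem[HNI$^+$26]{Heo} G.~Heo, T.~Ngotiaoco, K.~Irie, S.~J. Gershman, and B.~L. Sabatini. Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573, 2026.

\bibitem[Isa76]{Isa} I.~M. Isaacs. {\em Character Theory of Finite Groups}. Academic Press, 1976.

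\bibitem[LAG$^+$23]{Liu} B.~Liu, J.~T. Ash, S.~Goel, A.~Krishnamurthy, and C.~Zhang. Transformers learn shortcuts to automata. In {\em ICLR}, 2023.

\bibitem[MS23]{MS} W.~Merrill and A.~Sabharwal. The parallelism tradeoff: limitations of log-precision transformers. {\em Transactions of the ACL}, 11:531--545, 2023.

\bibitem[OMJ$^+$26]{Onc} C.-A. Oncescu, D.~Morwani, S.~Jelassi, A.~Meterez, M.~Kwun, and S.~Kakade. The Recurrent Transformer: greater effective depth and efficient decoding. arXiv:2604.21215, 2026.

\bibitem[PNP24]{PNP} B.~Peng, S.~Narayanan, and C.~Papadimitriou. On limitations of the Transformer architecture. arXiv:2402.08164, 2024.

\bibitem[RS09]{RS} J.~Rhodes and B.~Steinberg. {\em The q-theory of Finite Semigroups}. Springer, 2009.

\bibitem[RTT98]{RTT} J.-F. Raymond, P.~Tesson, and D.~Th\'erien. An algebraic approach to communication complexity. In {\em ICALP}, 1998.

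\bibitem[SHT24]{SHT} C.~Sanford, D.~Hsu, and M.~Telgarsky. Transformers, parallel computation, and logarithmic depth. In {\em ICML}, 2024.

\end{thebibliography}

\appendix
\section{Examples}

We spell out the theorems in three cases. The depth $L$ is fixed, the width is a large enough power of $\log n$, and there are at most $n^{0.99}$ steps. Accuracies are for random prompts, up to $o(1)$.

\paragraph{Spatial composition} A regular polygon with $m\ge3$ sides is rotated and flipped, and the query asks for its final position. If $r$ is the rotation by one side, then $G_L$ is generated by $r^{2^L}$. The best accuracy with $L$ layers is therefore $\gcd(m,2^L)/m$.

\begin{center}
\begin{tabular}{lcccc}
 & $L=1$ & $L=2$ & $L=3$ & any fixed $L\ge4$\\ \hline
triangle & $1/3$ & $1/3$ & $1/3$ & $1/3$\\
square & $1/2$ & $1$ & $1$ & $1$\\
octagon & $1/4$ & $1/2$ & $1$ & $1$\\
dodecagon & $1/6$ & $1/3$ & $1/3$ & $1/3$
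\end{tabular}
\end{center}

\paragraph{Permuting objects} A fixed number $k\ge3$ of objects are permuted at random each day. One layer finds the sign of the overall permutation, and further layers find nothing else. The best accuracy is $2/k!$ for the whole arrangement, and $1/k$ for the position of one object.

\paragraph{Arbitrary functions} The monoid of all functions on two elements has no subgroup of order greater than two, so its compositions can be computed in constant depth in every order. The monoid of all functions on three elements contains $S_3$. So three is the smallest domain size at which composition fails.

\end{document}
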